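# Strong Learning with Subquadratically Many Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon showed that a function class is strongly learnable from statistical queries if and only if its strong SQ dimension $\Delta$ is polynomially bounded. We study the degree of the polynomial in this characterization. The best known upper bound on the number of queries, due to Szörényi, is $O(\Delta^2)$, while the known lower bounds are at most linear in $\Delta$. We show that the optimal exponent lies strictly between 1 and 2. Every class has a randomized learner that asks $O(\Delta^{2-1/400}\log\Delta)$ queries of inverse polynomial tolerance. The metric entropy of every class is $O(\Delta^{31/16})$, and a deterministic learner attains this number of queries when the functions in the class are well separated. On the other hand, some concept classes require $\Omega(\Delta^{3/2}/\log\Delta)$ queries at every inverse polynomial tolerance. The upper bounds rest on a limit theorem for inner products of independent random vectors. Running time is not considered.

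## 1 Introduction

A learner in Kearns' Statistical Query (SQ) model [9] sees no examples. It names a statistic and receives its expectation up to an additive tolerance. One attraction of the model is that, for a fixed distribution, the number of queries is governed by the correlations within the concept class. Blum et al. [2] proved this for weak learning. Simon [11] proved it for strong learning by means of the strong SQ dimension, and closed his paper by asking whether the gap between his upper and lower bounds can be narrowed.

Let $\Delta$ denote the strong SQ dimension, and think of the accuracy as fixed. Simon's learner asks $O(\Delta\log|\mathcal F|)$ queries for a class $\mathcal F$. Feldman [6] and Szörényi [12] removed the dependence on $|\mathcal F|$, and Szörényi's argument gives $O(\Delta^2)$ queries. Later characterizations [7, 3] cover more general problems in terms of other parameters. To our knowledge, no subquadratic bound in $\Delta$ was known at any inverse polynomial tolerance, even for randomized learners. None was known for the metric entropy of the class either.

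We prove subquadratic bounds on both quantities, together with a superlinear lower bound. The gain is in the number of queries. Our tolerance is inverse polynomial, as strong learnability requires, but it is smaller than Szörényi's, and our learner for general classes is randomized. We do not determine the exact exponent.

*Related techniques:* Tuples with almost equal correlations come from Szörényi [12]. Measuring a learner's progress by a squared distance follows Feldman [6]. Our decompositions of a distribution into exponential tilts are in the spirit of Eldan [5]. Inner products of independent random vectors have been studied for large subsets of Gaussian space [4] and for log-concave distributions [8, 10], whereas our distributions live on arbitrary finite sets. We derive a differential equation for a characteristic function, as in Tikhomirov's method [13]. Choosing orthogonal vectors one at a time while controlling the remaining candidates resembles Zakharov's argument for dense subsets of the sphere [15].

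*Organization:* Section 2 fixes the notation, and Section 3 recalls the earlier bounds. Section 4 states and proves the new ones.

## 2 Definitions and Notations

*The SQ Model:* Let $D$ be a distribution on a finite domain. The real functions on its support form a Euclidean space with inner product (or *correlation*) $\langle f,g\rangle=\mathbb E_D[fg]$ and norm $\|\cdot\|$. Throughout, $\mathcal F$ is a finite class of functions of norm 1. It is a *concept class* if its members are $\pm1$-valued.

A query of tolerance $\tau$ is a function $h$ with $\|h\|\le1$. The oracle answers with any number within $\tau$ of $\langle h,f\rangle$, where $f\in\mathcal F$ is the target. The learner must output a function of norm at most 1 that is highly correlated with $f$. A randomized learner must succeed with the stated probability for every target and every oracle.

*The Strong SQ Dimension:* For a class $\mathcal G$, let $\mathrm{SQDim}(\mathcal G)$ be the largest $k$ for which $\mathcal G$ has $k$ members with pairwise correlations of absolute value less than $1/(k-1)$. A subclass $\mathcal F'\subseteq\mathcal F$ is *$\alpha$-nontrivial* if no $h$ with $\|h\|\le1$ has correlation at least $\alpha$ with at least half of its members. Let $B_{\mathcal F'}$ be the average of $\mathcal F'$. Following [11],

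$$\mathrm{SQDim}^*_{\mathcal F}(\alpha)=\max\{\mathrm{SQDim}(\mathcal F'-B_{\mathcal F'}):\ \mathcal F'\subseteq\mathcal F\text{ is }\alpha\text{-nontrivial}\},$$

with value 1 if there is no such subclass. We fix $0<\varepsilon\le1/6$ and put

$$\Delta=\max\{\mathrm{SQDim}^*_{\mathcal F}(1-\varepsilon),\,1/\varepsilon\}.$$

A class is *separated* if its pairwise correlations are at most $1-5\varepsilon$. The logarithm of the largest size of a separated subclass is the *metric entropy* of $\mathcal F$.

*Notations and Facts from Probability:* Matrices refer to an orthonormal basis. Their operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The letter $G$ denotes a standard Gaussian vector independent of everything else. Distributions named $\mu$, $\nu$ or $P$ have finite support in the ball of radius 2, and inequalities between them are pointwise. We use three standard facts.

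- **(F1)** For every function $\phi$, we have $\mathbb E_\nu\phi\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^{\phi}$.
- **(F2)** If $Y=Z+G/\sqrt t$, then the mutual information of $Z$ and $Y$ is at most $t\,\mathbb E\|Z\|^2/2$. The Jacobian of $y\mapsto\mathbb E[Z\mid Y=y]$ is $t\,\mathrm{Cov}(Z\mid Y=y)$.
- **(F3)** A *sign vector* of a subspace is a sum of the vectors of a fixed orthonormal basis with independent uniform signs. Let $c,x$ lie in the subspace and let $h_1,\dots,h_q$ be independent sign vectors. By the Paley–Zygmund inequality, $|\langle h_1,x\rangle|\ge\|x\|/2$ with probability at least $3/16$. By Bernstein's inequality [14], for $0<s\le1$ the average of $\langle c,h_i\rangle\langle h_i,x\rangle$ is within $s\|c\|\|x\|$ of $\langle c,x\rangle$, except with probability $2e^{-\Omega(qs^2)}$.

## 3 Known Bounds in Terms of the Strong SQ Dimension

Simon [11] obtains correlation $1-O(\varepsilon)$ with $O(\Delta\log|\mathcal F|)$ queries of tolerance $\Omega(1/\Delta)$. For $\Delta\ge640/\varepsilon^2$, he shows that correlation $1-\varepsilon/4$ requires $\Omega(\tau^2\Delta)$ queries of tolerance $\tau$. Feldman's upper bound [6] is cubic in a variant of the dimension. We recall Szörényi's approach [12] in the form that we need.

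From now on, $d=\lceil C_0\Delta\rceil$ for a sufficiently large absolute constant $C_0\ge100$, and $\gamma=1/d$.

**Definition 1 (Flat Tuples).** Functions $f_1,\dots,f_d$ form a *flat tuple* if there is a number $c\le1-4\varepsilon$ with $|\langle f_i,f_j\rangle-c|\le10\gamma$ for all $i\ne j$.

**Lemma 1 (essentially [12]).** *$\mathcal F$ contains no flat tuple.*

*Proof.* Let $\mathcal F'$ be one. Its pairwise correlations are at most $1-3\varepsilon$. Hence the average of any $d/2$ or more of its members has squared norm at most $2\gamma+1-3\varepsilon<(1-\varepsilon)^2$, and $\mathcal F'$ is $(1-\varepsilon)$-nontrivial.

Its Gram matrix is $c\mathbf 1\mathbf 1^\top+(1-c)I$, up to entrywise error $10\gamma$. After subtracting $B_{\mathcal F'}$, the off-diagonal entries are $-(1-c)\gamma$ up to error $40\gamma$, and so at most $43\gamma$ in absolute value. Thus $\mathrm{SQDim}^*_{\mathcal F}(1-\varepsilon)\ge\lfloor d/43\rfloor>\Delta$, a contradiction. □

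Szörényi's learner repeatedly queries, with tolerance $\gamma$, a member of $\mathcal F$ that is consistent with all previous answers. It stops when an answer exceeds $1-4\varepsilon$. If $d$ earlier answers lay in one interval of length $\gamma$, the corresponding queries would form a flat tuple. So it stops after $O(d^2)$ queries. Counting transcripts gives the bound $O(d^2\log d)$ on the metric entropy.

Lemma 1 is the only property of the dimension that our upper bounds use. They therefore hold for Szörényi's variant of the dimension as well.

## 4 Below the Quadratic Bound

The quadratic bound is a product of $O(d)$ intervals and $d$ functions per interval. To beat it, we must find a flat tuple in an interval chosen in advance. Suppose that we pick its members one by one. Each choice restricts the remaining candidates and may move their mean. If these movements accumulate, the correlations drift out of the interval. We deal with this in three steps.

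- We decompose an arbitrary distribution into "regular" components.
- We show that inner products between regular components are nearly Gaussian, even after conditioning on very unlikely events. This prevents the drift.
- We design a learner that keeps making fast progress unless the components of its posterior distribution contain a flat tuple.

### 4.1 Central Definitions and Main Result

**Definition 2 (Regular and Balanced Distributions).** Let $X\sim\mu$ have covariance matrix $M$, and put $Z=X-\mathbb EX$. We call $\mu$ *$n$-regular* if

$$\log\mathbb E e^{\langle b,Z\rangle}\le\frac{\|b\|^2}{2n}\qquad\text{and}\qquad\log\mathbb E e^{nZ^\top BZ}\le n\operatorname{tr}(BM)+2\|B\|_F^2\tag{1}$$

for all vectors $b$ and all symmetric $B$ with $\|B\|\le1/4$. We call a distribution $\nu$ *$(n,\sigma)$-balanced* if $\log\mathbb E_\nu e^{\langle b,X\rangle}\le n\sigma+\|b\|^2/n$ for all $b$.

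The two conditions in (1) are a subgaussian bound and a Hanson–Wright bound. The first implies $M\preceq I/n$. Regularity and balance are both preserved when $n$ is decreased, the latter by Jensen's inequality.

**Theorem 1.** *Let $\mathcal F$, $\varepsilon$ and $\Delta$ be as in Section 2.*

1. *For $0<\delta\le1/2$, there is a randomized learner that achieves correlation $1-6\varepsilon$ with probability at least $1-\delta$, using $O(\Delta^{2-1/400}\log\Delta\cdot\log(1/\delta))$ queries.*
2. *The metric entropy of $\mathcal F$ is $O(\Delta^{31/16})$.*
3. *If $\mathcal F$ is separated, a deterministic learner identifies the target using $O(\log|\mathcal F|)=O(\Delta^{31/16})$ queries.*

*Both learners use tolerance $\Omega(\Delta^{-10})$. For concept classes, their queries and hypotheses take values in $[-1,1]$.*

By part 2 and the covering bound of [1], a concept class can be learned under $D$, with error $O(\varepsilon)$ and constant confidence, from $O(\Delta^{31/16}/\varepsilon)$ random examples. None of the exponents in parts 1–3 can be lowered below $3/2$:

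**Theorem 2.** *For every sufficiently large $k$, there are a distribution and a concept class $\mathcal F$ with pairwise correlations at most $1/2$, with $\mathrm{SQDim}^*_{\mathcal F}(\alpha)\le k$ for all $\alpha$, and with $\log|\mathcal F|=\Omega(k^{3/2})$. Every randomized learner that achieves correlation $0.9$ with probability at least $1/2$ needs $\Omega(k^{3/2}/\log(2/\tau))$ queries of tolerance $\tau\le1$.*

### 4.2 A Detour on Inner Products of Regular Vectors

Let $\beta>0$ be a small absolute constant. The constants hidden in $O(\cdot)$ in this subsection do not depend on $\beta$, and $d$ is large in terms of $\beta$. Let $K$ and $R$ satisfy

$$d^{1/100}\le K\le R,\qquad R^{3/2}K^{5/2}\le\beta^2d^{1/4},\tag{2}$$

and put

$$n=d^2/K,\qquad \ell=d^2/R,\qquad t=d^{3/2},\qquad\sigma_0=\beta/(dK).$$

Then $R\le d^{1/6}$ and $t\le\ell\le n$.

For a finite mixture $\sum_ip_iP_i$, write $\rho_i=\sum_{j\ge i}p_j$. A random component has $\rho_i\le s$ with probability at most $s$.

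**Lemma 2.** *Let $k\ge1$.*

1. *Every distribution $P$ on the unit ball is a mixture of $k$-regular distributions $P_i\le e^kP/\rho_i$.*
2. *Every $(k,\sigma)$-balanced $\nu$ is a mixture of distributions $\nu_i$, with means $a_i$, such that $\log\mathbb E_{\nu_i}e^{\langle b,X-a_i\rangle}\le2\|b\|^2/k$ for all $b$, and*
$$\|a_i\|^2\le16\Big(\sigma+\frac{\log(1/\rho_i)}k\Big),\qquad\mathrm{KL}(\nu_i\|\nu)\le2k\sigma+3\log(1/\rho_i).$$

*Proof.* In both parts we find one suitable component, subtract its largest possible multiple, and continue with the normalized remainder. The support shrinks each time. At step $i$, the normalized remainder is at most $1/\rho_i$ times the original distribution.

For part 1, let $P'$ be the remainder. Over all vectors $a$ and symmetric matrices $A$ with $\|A\|\le1/2$, maximize

$$\log\mathbb E_{P'}\exp\big(-k(X-a)^\top(I-A)(X-a)\big)-2\|A\|_F^2 .$$

The maximum exists, and $a=0$, $A=0$ shows that it is at least $-k$. Let $\mu$ be $P'$ reweighted by the maximizing exponential. Then $\mu\le e^kP'$.

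Put $Z=X-a$. Comparing $a$ with $a+(I-A)^{-1}b/(2k)$ gives

$$\log\mathbb E_\mu e^{\langle b,Z\rangle}\le b^\top(I-A)^{-1}b/(4k)\le\|b\|^2/(2k).$$

So $\mu$ has mean $a$ and covariance $M\preceq I/k$. Comparing $A$ with any feasible $A+B$ gives

$$k\operatorname{tr}(BM)\le\log\mathbb E_\mu e^{kZ^\top BZ}\le4\operatorname{tr}(AB)+2\|B\|_F^2,$$

where the first inequality is Jensen's. For $B=kM/4-A$, this says $4\|B\|_F^2\le2\|B\|_F^2$. Hence $A=kM/4$. Every $B$ with $\|B\|\le1/4$ is therefore feasible, and (1) follows.

For part 2, let $\nu'$ be the remainder, and let $b$ maximize $\log\mathbb E_{\nu'}e^{\langle b,X\rangle}-2\|b\|^2/k$. The maximum is nonnegative, so $\|b\|^2/k\le k\sigma+\log(1/\rho_i)$. Let $\nu_i$ be $\nu'$ reweighted by $e^{\langle b,X\rangle}$. Comparing $b$ with $b+u$ gives

$$\log\mathbb E_{\nu_i}e^{\langle u,X\rangle}\le\langle u,4b/k\rangle+2\|u\|^2/k.$$

Thus $a_i=4b/k$, and the first two claims follow. The third follows from $\nu'\le\nu/\rho_i$ and $\mathrm{KL}(\nu_i\|\nu')\le\langle b,a_i\rangle-2\|b\|^2/k=2\|b\|^2/k$. □

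We need a smooth substitute for the indicator of $[-\gamma,\gamma]$. Let $\xi$ be a real random variable with density proportional to $(\sin(u/6)/u)^6$, so that $\mathbb E\xi^4<\infty$. Put $w(y)=\mathbb Ee^{i\xi dy}$. This is a multiple of the sixfold convolution of the indicator of $[-\gamma/6,\gamma/6]$. Hence $0\le w\le1$, $w$ vanishes outside $[-\gamma,\gamma]$, and $w$ is $O(d)$-Lipschitz.

**Lemma 3.** *Let $\mu,\mu'$ be centered and $\ell$-regular, with covariances $M,M'$. Put*

$$s^2=\operatorname{tr}(MM'),\qquad p=\mathbb Ee^{-\xi^2s^2d^2/2},\qquad\eta=R^{3/2}d^{-1/4}.$$

*Let $X\sim\nu\le e^{8t}\mu$ and $X'\sim\nu'\le e^{8t}\mu'$ be independent. If $\nu$ and $\nu'$ are $(\ell,\sigma)$-balanced, where $1/\ell\le\sigma\le8t/\ell$, then*

$$(1-O(\sigma^2d^2))\,p-O(\eta)\le\mathbb E\,w(\langle X,X'\rangle)\le p+O(\eta).$$

*The balance assumption always holds for $\sigma=8t/\ell$.*

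*Proof.* The last sentence is immediate from (1). Decompose $\nu$ and $\nu'$ by Lemma 2(2). Write $X=a+Z$ and $X'=a'+Z'$, where $a,a'$ are the means of the random components. Then $\mathbb E\|a\|^2$ and $\mathbb E\|a'\|^2$ are $O(\sigma)$. Given the components, $Z$ and $Z'$ have covariances at most $4I/\ell$. So dropping $\langle a,Z'\rangle+\langle Z,a'\rangle$ from the argument of $w$ changes the expectation by $O(d\sqrt t/\ell)=O(\eta)$.

Components with $\rho_i<e^{-t}$ have negligible total weight. Fix a pair of the other components. Their means have squared norm $O(t/\ell)$, and their divergences from $\mu$ and $\mu'$, respectively, are $O(t)$. Both claims below are conditional on this pair.

**Claim 1:** For symmetric $B$, we have $\mathbb E|Z^\top BZ-\operatorname{tr}(BM)|=O(\|B\|_F\sqrt t/\ell)$. The same holds for $Z'$ and $M'$.

Assume $\|B\|_F=1$. Write $B=B_1+B_2$, where $B_1$ carries the eigenvalues of absolute value above $1/\sqrt t$. These absolute values sum to at most $\sqrt t$, so $B_1$ contributes $O(\sqrt t/\ell)$. Applying (1) to $\pm\sqrt tB_2/4$, and then (F1), gives

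$$\mathbb E|X^\top B_2X-\operatorname{tr}(B_2M)|=O(\sqrt t/\ell).$$

Replacing $X$ by $Z$ costs at most $|a^\top B_2a|+2\mathbb E|a^\top B_2Z|=O(\sqrt t/\ell)$. This proves Claim 1.

**Claim 2:** The function $\chi(\theta)=\mathbb Ee^{i\theta\langle Z,Z'\rangle}$ satisfies, for $\theta^2\le t\sqrt\ell$,

$$|\chi'(\theta)+\theta s^2\chi(\theta)|=O\big(t^{1/2}\ell^{-1}+|\theta|\,t^{1/2}\ell^{-3/2}+\theta^2t^{-1/2}\ell^{-5/4}\big).$$

Let $Y=Z+G/\sqrt t$ and $\hat Z=\mathbb E[Z\mid Y]$. By (F1) and the subgaussian bound on $Z$, the quantity $\ell\|\hat Z\|^2/8$ is at most the divergence of the posterior of $Z$ from its prior. So (F2) gives $\mathbb E\|\hat Z\|^2=O(t/\ell)$. Put

$$E=e^{i\theta\langle Z,Z'\rangle},\qquad V=\exp\Big(\frac{i\theta\langle G,Z'\rangle}{\sqrt t}+\frac{\theta^2\|Z'\|^2}{2t}\Big)=1+\frac{i\theta\langle G,Z'\rangle}{\sqrt t}+Q(G,Z'),$$

where the last equation defines $Q$. The average of $V$ over $G$ is 1, and the product $EV$ is a function of $Y$ and $Z'$ alone. Therefore

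$$\chi'(\theta)=i\,\mathbb E[\langle Z,Z'\rangle EV]=i\,\mathbb E[\langle\hat Z,Z'\rangle EV].$$

We treat the three terms of $V$ in turn.

*The constant term* contributes at most $\mathbb E|\langle\hat Z,Z'\rangle|=O(\sqrt t/\ell)$.

*The linear term* contributes $-\theta t^{-1/2}\,\mathbb E[\hat Z^\top T(Z)G]$, where $T(Z)=\mathbb E_{Z'}[Z'Z'^\top E]$. Let $\psi(Z)=\mathbb E_{Z'}E$. By Claim 1, $\|T(Z)-\psi(Z)M'\|_F=O(\sqrt t/\ell)$ for every value of $Z$. Since $G$ is independent of $Z$, Cauchy–Schwarz shows that replacing $T(Z)$ by $\psi(Z)M'$ costs $O(|\theta|t^{1/2}\ell^{-3/2})$. By Gaussian integration by parts and (F2), what remains is

$$-\theta\,\mathbb E\big[\psi(Z)\operatorname{tr}(M'\,\mathrm{Cov}(Z\mid Y))\big].$$

The trace equals $\mathbb E[Z^\top M'Z\mid Y]-\hat Z^\top M'\hat Z$. We have $\|M'\|_F^2\le4/\ell$ and $\mathbb E\hat Z^\top M'\hat Z=O(t/\ell^2)$. So, by Claim 1, the trace has $L^1$-distance $O(t^{1/2}\ell^{-3/2})$ from $s^2$. The linear term is thus $-\theta s^2\chi(\theta)+O(|\theta|t^{1/2}\ell^{-3/2})$.

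*For the remainder*, let $Z''$ be an independent copy of $Z'$, and put $S=\langle Z',Z''\rangle$ and $x=\theta^2S/t$. Gaussian integration gives $\mathbb E_G[Q(G,Z')\overline{Q(G,Z'')}]=e^x-1-x$. Hence, for every value of $Z$,

$$\mathbb E_G\big\|\mathbb E_{Z'}[Z'EQ]\big\|^2\le\mathbb E\big[|S|\,x^2e^{|x|}\big]=O(\theta^4t^{-2}\ell^{-3/2}).$$

The last step holds because $|x|\le\sqrt\ell\,|S|$ and $\sqrt\ell\,S$ is subgaussian with an absolute constant. By Cauchy–Schwarz, the remainder contributes $O(\theta^2t^{-1/2}\ell^{-5/4})$. This proves Claim 2.

Now integrate the differential inequality from $\chi(0)=1$, and substitute the values of $t$ and $\ell$. For $\theta=ud$ we obtain

$$|\chi(ud)-e^{-u^2s^2d^2/2}|=O\big(\eta\,(|u|+u^2+|u|^3)\big).$$

This also holds when $\theta^2>t\sqrt\ell$, since then $\eta u^2\ge1$. Averaging over $u=\xi$ and over the components yields

$$\mathbb E\,w(\langle X,X'\rangle)=\mathbb E\,\varphi(\langle a,a'\rangle)+O(\eta),\qquad\varphi(y)=\mathbb E\big[\cos(\xi dy)\,e^{-\xi^2s^2d^2/2}\big].$$

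Clearly $\varphi\le p$. Also $\varphi(y)\ge p(1-O(y^2d^2))$, because $\cos u\ge1-u^2/2$ and $\xi^2$ is negatively correlated with $e^{-\xi^2s^2d^2/2}$. Finally, $\mathbb E\langle a,a'\rangle^2=O(\sigma^2)$. □

The next lemma says that a regular distribution withstands $O(d)$ near-orthogonality constraints. We allow two kinds of random constraint vector $v$.

- **Type I:** The law of $v$ is $(\ell,\sigma_0)$-balanced, and it is at most $e^t\mu'$ for some centered $\ell$-regular $\mu'$.
- **Type II:** $v=v'+v''$, where $\|v'\|^2\le\beta^2/K^3$ always, $\mathbb E\,v'v'^\top\preceq I/n$, and $\mathbb E\,v''v''^\top\preceq d^{-4}I$.

**Lemma 4.** *Let $\mu$ be centered and $n$-regular, and let $\mu(\mathcal B)\ge d^{-2}$. Suppose that a random process reveals at most $15d$ vectors $v_1,v_2,\dots$, possibly along with other information, and that each is of type I or II conditionally on the past. Then there are distributions $\nu_k$, each determined by the history up to $v_k$, such that with probability at least $9/10$ the following hold for all $k\ge0$:*

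*(a) $\nu_k$ is supported on $\{x\in\mathcal B:\ |\langle x,v_i\rangle|\le\gamma\text{ for all }i\le k\}$;*

*(b) $\nu_k\le e^t\mu$, and $\nu_k$ is $(n,\sigma_0)$-balanced.*

*Proof.* We define weights $\omega_k(x)$, starting from $\omega_0=\mathbf 1_{\mathcal B}/\mu(\mathcal B)$. A vector $v$ of type II multiplies the weight by the indicator of $|\langle x,v\rangle|\le\gamma$. A vector of type I multiplies it by $w(\langle x,v\rangle)/p$, where $p$ is defined from $\mu$ and $\mu'$ as in Lemma 3. Since $s^2\le4/n$, we have $p=\Omega(K^{-1/2})$. So (2) gives

$$\eta/p=O(\beta^2/K^2),\qquad 1/p\le d,\qquad\omega_k\le\Gamma:=d^{16d}.$$

Put $W_k=\mathbb E_\mu\omega_k$ and $\nu_k=\omega_k\mu/W_k$, with an arbitrary choice if $W_k=0$. Property (a) holds whenever $W_k>0$.

To control the balance, let $X\sim\mu$ and $Y=X+G/\sqrt t$, and define

$$j=\lceil n/t\rceil+2,\qquad H_k(Y)=\mathbb E[\omega_k(X)\mid Y],\qquad\Phi_k=\big(\mathbb E_YH_k(Y)^j\big)^{1/j}.$$

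We have $\frac j{j-1}(\frac1n+\frac1t)-\frac1t\le\frac2n$. Hölder's inequality and (1) therefore give

$$\mathbb E[\omega_k(X)e^{\langle b,X\rangle}]=e^{-\|b\|^2/(2t)}\,\mathbb E[H_k(Y)e^{\langle b,Y\rangle}]\le\Phi_k\,e^{\|b\|^2/n}.$$

So $\nu_k$ is $(n,\sigma_0)$-balanced provided that

$$\log\Phi_k-\log W_k\le n\sigma_0=\beta d/K^2.\tag{3}$$

*Upper bound on $\Phi_k$.* We claim that

$$\mathbb E[\Phi_{k+1}^j\mid\text{past}]^{1/j}\le(1+O(\beta^2/K^2))\,\Phi_k+e^{-d}.\tag{4}$$

This is obvious for type II, so let $v=v_{k+1}$ be of type I.

The posterior of $X$ given $Y=y$ has $\mu$-density $\lambda(x,y)=L(x,y)/\mathbb E_\mu L(\cdot,y)$, where $L(x,y)=\exp(t\langle x,y\rangle-t\|x\|^2/2)$. The variable $\log L(X,Y)=t\|X\|^2/2+\sqrt t\langle X,G\rangle$ exceeds $5t$ with probability at most $e^{-t}$. The denominator of $\lambda$ is the density of $Y$ relative to $G/\sqrt t$, so it is below $e^{-t}$ with probability at most $e^{-t}$. Hence $\Pr[\lambda(X,Y)>e^{6t}]\le2e^{-t}$.

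Let $H'(y)$ be the contribution to $H_k(y)$ of the points $x$ with $\lambda(x,y)\le e^{6t}$, provided this contribution is at least $e^{-t}$. Otherwise let $H'(y)=0$. The rest $H''=H_k-H'$ lies in $[0,\Gamma]$ and has mean at most $3\Gamma e^{-t}$. Since $t/j\ge dK/4$, its $L^j$-norm is at most $\Gamma(3e^{-t})^{1/j}\le e^{-d}/d$.

If $H'(y)>0$, the contributing weighted points form, after normalization, a distribution $\nu^y\le\Gamma e^{7t}\mu\le e^{8t}\mu$. Thus

$$H_{k+1}(y)\le H'(y)\,\frac{\mathbb E_{x\sim\nu^y}w(\langle x,v\rangle)}p+d\,H''(y).$$

For fixed $y$ and a suitable constant $C$, the fraction exceeds $1+C\beta^2/K^2$ with probability less than $e^{-t}$ over $v$. Otherwise, conditioning $v$ on this event would contradict the upper bound of Lemma 3. The fraction never exceeds $d$, and $e^{-t}d^j\le e^{-t/2}$. Minkowski's inequality now gives (4).

We have $\Phi_0\le d^2$. Iterating (4) and applying Markov's inequality shows that, with probability $1-o(1)$,

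$$\log\Phi_k=O(\beta^2d/K^2+\log d)\quad\text{for all }k.\tag{5}$$

*Lower bound on $W_k$.* Suppose that (a) and (b) hold up to step $k$, and let $v=v_{k+1}$.

If $v$ is of type I, then $W_{k+1}/W_k=\mathbb E_{x\sim\nu_k}w(\langle x,v\rangle)/p$. Conditioning $v$ on an event of probability at least $d^{-2}$ leaves it $(\ell,2\sigma_0)$-balanced, because $\ell\sigma_0\ge\beta d^{2/3}$. Since $\sigma_0d=\beta/K$, the lower bound of Lemma 3 shows that $W_{k+1}/W_k\ge1-O(\beta^2/K^2)$, except with probability $d^{-2}$.

Let $v$ be of type II. By Lemma 2(2), the matrix $S=\mathbb E_{x\sim\nu_k}xx^\top$ satisfies $S\preceq4I/n+S'$ for some $S'\succeq0$ of trace $O(\sigma_0)$. Chebyshev's inequality gives

$$1-W_{k+1}/W_k\le8\beta^2/K^2+\zeta_k,\qquad\zeta_k=2d^2\big(v'^\top S'v'+v''^\top Sv''\big).$$

The conditional mean of $\zeta_k$ is $O(d^2\sigma_0/n+d^{-2})=O(\beta/d)$.

Consider all steps up to and including the first one at which (a) or (b) fails. Except with probability $O(\beta)+o(1)$, the bound (5) holds, no step of type I is exceptional, and the $\zeta_k$ sum to at most $1/4$. In that event, $-\log W_k\le O(\beta^2d/K^2)+1$ at each of these steps. For small $\beta$, this implies (3) and $\nu_k\le\Gamma\mu/W_k\le e^t\mu$. So there is no first failure. □

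*The selection procedure.* We shall apply Lemma 4 to several distributions $\mu_1,\mu_2,\dots$ at once. Call an index *alive* while (a) and (b) hold for it. Go through the indices in order. If $i$ is alive, draw $z_i$ from its current distribution, and reveal $z_i$ as a constraint vector to all later indices. By (b), this vector is of type I. By (a), the selected vectors satisfy $|\langle z_i,z_j\rangle|\le\gamma$ for $i\ne j$.

### 4.3 Proof of the Main Result

We begin with the entropy bound, which shows the idea in its simplest form.

*Proof of Theorem 1(2).* Take $K=R=\beta^{1/2}d^{1/16}$. Then (2) holds and $n=O(\Delta^{31/16})$. Suppose that a separated subclass has more than $e^{3n}$ members. Apply Lemma 2(1), with $k=n$, to the uniform distribution on it. The first component is $n$-regular and has atoms of mass at most $e^{-2n}$. Let $a$ be its mean and $\mu$ its centered version. By pigeonhole, there is a set $\mathcal B$ with $\mu(\mathcal B)\ge d^{-2}$ on which $\langle a,\cdot\rangle$ varies by at most $\gamma$.

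Run the selection procedure on $2d$ copies of $(\mu,\mathcal B)$. By Lemma 4 and Markov's inequality, at least $d$ vectors are selected with probability at least $4/5$. They are distinct with probability $1-o(1)$, since each is drawn from a distribution with atoms at most $e^{t-2n}$.

The functions $a+z_i$ belong to the subclass, and their pairwise correlations are within $2\gamma$ of one number $c$. Separation gives $c\le1-5\varepsilon+2\gamma\le1-4\varepsilon$. This contradicts Lemma 1. □

For a distribution $P$ on $\mathcal F$, let $m$ and $\Sigma$ denote its mean and covariance. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $d^{-4}$, and let $\Pi$ be the orthogonal projection onto $U$. Since $\operatorname{tr}\Sigma\le1$, we have $\dim U\le d^4$, so the sign vectors of $U$ have norm at most $d^2$.

Every $h\in U$ satisfies $h=\mathbb E_P[(f-m)\langle f-m,\Sigma^{-1}h\rangle]$, where the inverse is taken on $U$. For a concept class, Cauchy–Schwarz therefore bounds $h$ pointwise by $2d^2\|h\|$.

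Every query below has norm at most $2d^4$, and for concept classes it is also bounded pointwise by $2d^4$. After rescaling, tolerance $d^{-10}$ reveals its correlation with the target up to $2d^{-6}$.

*Proof of Theorem 1(3).* Let $\mathcal V$ be the set of functions consistent with the answers so far, and let $P$ be uniform on $\mathcal V$.

First let $|\mathcal V|\ge d^2$. Suppose that, for some $f_0\in\mathcal V$, at least half of the $f\in\mathcal V$ satisfy $\|\Pi(f-f_0)\|<\gamma$. For independent $f,f'\sim P$, the variable $\langle f-\Pi f,f'-\Pi f'\rangle$ has mean $c_0=\|m-\Pi m\|^2$ and variance at most $3d^{-4}$. Draw $2d$ functions independently from that half. The expected number of pairs that coincide, or for which this variable differs from $c_0$ by more than $\gamma$, is $O(1)$. For some outcome, deleting one member of each such pair leaves $d$ distinct functions whose correlations are within $3\gamma$ of $c_0+\|\Pi f_0\|^2$. By separation they form a flat tuple, which is impossible.

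So at least half of all ordered pairs satisfy $\|\Pi(f-f')\|\ge\gamma$. By (F3), some sign vector $h$ of $U$ has $|\langle h,f-f'\rangle|\ge\gamma/2$ for at least a $3/32$ fraction of the pairs. No such pair survives the query $h$. Hence this query shrinks $\mathcal V$ by a factor of at most $\sqrt{29/32}$.

Once $|\mathcal V|<d^2$, consider $h=|\mathcal V|^{-1}\sum_{f\in\mathcal V}\lambda_ff$, with independent $\lambda_f$ uniform in $[-1,1]$. For $f\ne f'$, the coefficient of $\lambda_f$ in $\langle h,f-f'\rangle$ is at least $d^{-3}$. So $|\langle h,f-f'\rangle|\le2d^{-10}$ has probability at most $2d^{-7}$. By a union bound, some such $h$, asked without rescaling, identifies the target. □

Part 1 is harder. A general class may be far larger than its separated subclasses, and a learner may need its fine structure to locate the target even roughly. For the rest of this subsection, put

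$$r=\lfloor d^{1/400}\rfloor,\qquad N=d^2/r,\qquad K=r^8,\qquad R=r^{52}.$$

Then (2) holds, since $R^{3/2}K^{5/2}=r^{98}$.

We first assume that the target is drawn from a known prior. We also use *idealized* queries: the learner shifts a grid of mesh $d^{-3}$ uniformly at random, and is told which cell contains $\langle h,f\rangle$. Both assumptions are removed at the end.

Let $P$ be the current posterior, given the answers and the learner's coin tosses. Its mean $m$ evolves as a martingale in the unit ball. The *gain* of a possibly randomized batch of queries is the expected squared displacement of $m$ that it causes. We call $P$ *quiet* if no batch of $q\ge1$ queries has gain at least $q/N$.

**Lemma 5.** *Let $P$ be quiet. Then $\|\Sigma\|\le2/N$. Moreover, let $k\in\{\ell,n\}$, and suppose that $P$ is a mixture in which components of total weight at least $1-e^{-k}$ are at most $e^{2k}P$. Then the mean $a$ of a random component satisfies*

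$$\kappa:=\mathbb E\|\Pi(a-m)\|^2=O\big(\sqrt{k/N}\big).$$

*Proof.* If $\|\Sigma\|>2/N$, then querying a top unit eigenvector has gain at least $\|\Sigma\|-d^{-6}\ge1/N$, a contradiction.

For the second statement, we may assume $\sqrt{k/N}\le\kappa\le1$, so that $\kappa\ge d^{-1/12}$. Draw the target $f$ from the random component, and put $x=\Pi(f-m)$ and $c^*=\Pi(a-m)$. For $c\in U$, let $u(c)=2\langle c,x\rangle-\|c\|^2$. Then $\mathbb E\,u(c^*)=\kappa$. If $\hat c\in U$ is computed from a batch of queries, then

$$\mathbb E\,u(\hat c)=\mathbb E\big[2\langle\hat c,m_{\rm new}-m\rangle-\|\hat c\|^2\big]\le\mathbb E\|m_{\rm new}-m\|^2,$$

so $\mathbb E\,u(\hat c)$ is a lower bound on the gain.

The learner draws a list $\mathcal C$ of $\lceil e^{3k}\rceil$ independent copies of $c^*$. It queries $q=\lceil Ck/\kappa\rceil$ sign vectors of $U$, for a large constant $C$. By (F3) and a union bound, except with probability $e^{-k}$ it obtains $\langle c,x\rangle$ up to $\sqrt\kappa\|c\|/8$ for every $c\in\mathcal C$. (The grid contributes an error of at most $\|c\|/d$.) It picks the $\hat c\in\mathcal C$ with the largest resulting lower estimate of $u$. Then

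$$u(\hat c)\ge\max_{c\in\mathcal C}\tilde u(c),\qquad\text{where }\tilde u(c)=u(c)-\sqrt\kappa\|c\|/2.$$

If $c^*$ were independent of $f$, then $\tilde u(c^*)$ would exceed this maximum with probability at most $e^{-3k}$. By the assumption on the mixture, the true probability is at most $2e^{-k}$. All the quantities are bounded, so

$$\mathbb E\,u(\hat c)\ge\mathbb E\,\tilde u(c^*)-O(e^{-k})\ge\kappa/2-O(e^{-k})\ge\kappa/3.$$

Quietness gives $\kappa/3<q/N$, which proves the lemma. □

*Labels.* Decompose $P$ into $n$-regular components by Lemma 2(1). Let $a$ be the mean of a random component and $\mu$ its centered version. Next, decompose the law of $a$ into $\ell$-regular components, which we call *coarse*. A *label* is generated in three steps: draw a coarse component, with mean $a'$; draw $a$ from it; and draw $\mu$ conditionally on $a$.

Given the coarse component, $a-a'$ is centered and $\ell$-regular, hence of type I. The covariances of $a$ and $a'$ are at most $\Sigma$. Both levels represent $P$ as a mixture satisfying the hypothesis of Lemma 5, with $k=n$ and $k=\ell$ respectively.

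Call a label *small* if $\|\Pi(a'-m)\|^2\le\beta^2/K^3$. For quiet $P$, Lemma 5 and Markov's inequality show that a label fails to be small with probability $O(K^3\sqrt{r/R})=O(r^{-3/2})$. Moreover, $(a'-m)\mathbf 1[\text{small}]$ is of type II: split it into its parts in $U$ and $U^\perp$.

*The learner.* It works in phases. At the start of a phase, it records the current mean $m_0$ and queries $m_0$. It then repeats the following steps.

1. If $\|m\|^2>1-4\varepsilon$, output $m$ and stop.
2. If $\|m-m_0\|^2>\gamma$, or if this phase has made $J=\lceil4d/r\rceil$ probes, start a new phase.
3. If $P$ is not quiet, ask a batch that witnesses this. Otherwise make a *probe*: draw $r$ independent labels, and ask $\lceil10\log_2d\rceil$ queries $\sum_{i=1}^r\pm(a_i-m_0)$ with independent uniform signs.

**Lemma 6.** *Given any history at the start of a phase, the probability that the phase makes $J$ probes is at most $1/2$.*

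*Proof.* For a label $i$ drawn when the mean is $m$, define

$$e_i(f)=\langle a_i-m_0,f-m_0\rangle-\|m-m_0\|^2.$$

This equals $\langle a_i-m,f-m\rangle+\langle a_i-m,m-m_0\rangle+\langle m-m_0,f-m\rangle$. The target $f\sim P$ is independent of the label, so Lemma 5 gives

$$\mathbb E\,e_i(f)^2=O\big(N^{-1}\sqrt{n/N}+d^{-4}+\gamma/N\big)=O(\gamma^2r^{-5/2}).\tag{6}$$

The same bound holds for $e_i(a_j)$, where $j$ is another label of the probe.

Each query of the probe estimates $\sum_i\pm e_i(f)$ up to $d^{-3}$. Say that the probe *passes* if all estimates have absolute value at most $\gamma$. If some $|e_i(f)|$ exceeds $2\gamma$, then each signed sum exceeds $2\gamma$ in absolute value with probability at least $1/2$. Hence

$$\Pr\big[\text{the probe passes and }\max_i|e_i(f)|>2\gamma\big]\le d^{-10}.\tag{7}$$

Call the probe *good* if it passes, all its labels are small, and $|e_i(a_j)|\le\gamma$ for all its labels $i\ne j$. By (6) and Chebyshev's inequality, a probe is good except with probability $O(r^{-3/2}\log d+r^{-1/2})=o(1)$.

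For the analysis only, we apply Lemma 4 to the distribution $\mu_i$ of every label of the phase. Let $\mathcal B_i$ consist of those $z$ with $|e_h(a_i+z)|\le2\gamma$ for all labels $h$ of earlier passed probes of the phase. Given the history before its probe, $a_i+z$ with $z\sim\mu_i$ has the same law as the target. So (7) shows that $\mu_i(\mathcal B_i)<1/2$ has probability $o(1)$. In that event we discard the label.

Otherwise, every other label $j$ of the same or a later probe supplies two constraint vectors to label $i$. These are first $(a'_j-m_j)\mathbf 1[j\text{ small}]$ and then $a_j-a'_j$, where $m_j$ is the mean at the probe of $j$. The labels of a probe are independent, so for label $i$ we may regard $i$ as the first one drawn. The two vectors are then of types II and I conditionally on the past.

When the phase is over, we run the selection procedure. Each label receives at most $3Jr\le15d$ vectors in all. A selected $z_i$ comes from an $(n,\sigma_0)$-balanced distribution, and $\|m_j-m_0\|^2\le\gamma$. So, except with probability $2Je^{n\sigma_0-n\gamma/4}=o(1)$,

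$$|\langle z_i,m_j-m_0\rangle|\le\gamma\quad\text{for all labels }j.\tag{8}$$

*Retain* label $i$ if its probe is good, $z_i$ is selected, and (8) holds. The expected number of labels that are drawn but not retained is at most $(1/10+o(1))Jr$.

We claim that fewer than $d$ labels are retained. Put $f_i=a_i+z_i\in\mathcal F$. Let $i\ne j$ be retained, with the probe of $i$ no later than that of $j$. Then

$$\langle f_i-m_0,f_j-m_0\rangle=\langle a_i-m_0,f_j-m_0\rangle+\langle z_i,a_j-m_0\rangle+\langle z_i,z_j\rangle.$$

In absolute value, the last term is at most $\gamma$. The middle term is at most $3\gamma$, by (8) and the two constraints supplied by $j$. For the first term there are two cases.

**Case 1:** The probes differ. Then $z_j\in\mathcal B_j$ gives $|e_i(f_j)|\le2\gamma$, so the term is at most $3\gamma$.

**Case 2:** The probes coincide. The term equals $\langle a_i-m_0,a_j-m_0\rangle+\langle a_i-m_0,z_j\rangle$. The first summand is at most $2\gamma$ because the probe is good. The second is at most $3\gamma$, as for the middle term.

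Thus $|\langle f_i-m_0,f_j-m_0\rangle|\le9\gamma$. Let $m$ be the mean at the first probe. Since $m_0$ was queried, every $\langle f_i,m_0\rangle$ is within $d^{-3}$ of $\langle m,m_0\rangle$. So $\langle f_i,f_j\rangle$ is within $10\gamma$ of

$$c=2\langle m,m_0\rangle-\|m_0\|^2\le\|m\|^2\le1-4\varepsilon.$$

The claim now follows from Lemma 1.

If the phase makes $J$ probes, it draws $Jr\ge4d$ labels, and more than three quarters of them are not retained. Markov's inequality completes the proof. □

*Proof of Theorem 1(1).* The expected squared increments of the martingale $m$ sum to at most 1. Hence the batches asked at non-quiet posteriors contain at most $N$ queries in expectation. For the same reason, the expected number of phases that end with $\|m-m_0\|^2>\gamma$ is at most $d$.

By Lemma 6, each phase ends in this way or stops the learner with probability at least $1/2$. So the expected number of phases is at most $2(d+1)$, and the expected number of queries is at most

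$$q_0=N+O(dJ\log d)=O(d^2\log d/r).$$

When the learner stops, the nonnegative variable $1-\langle m,f\rangle$ has conditional mean $1-\|m\|^2<4\varepsilon$. It is therefore below $5\varepsilon$ with probability at least $1/5$. If we abort after $10q_0$ queries, the success probability is still at least $1/10$.

This holds for every prior. Since $\mathcal F$ is finite, the minimax theorem gives a mixture of such learners that succeeds with probability at least $1/11$ for every target.

A real query of tolerance $d^{-10}$ reproduces an idealized one unless the true value lies within $2d^{-6}$ of a cell boundary. This has probability at most $4d^{-3}$ per query. So, for every oracle, the real and idealized runs agree with probability $1-o(1)$.

Finally, run the learner $O(\log(1/\delta))$ times independently, query each hypothesis once, and output the best one. With probability at least $1-\delta$, its correlation with the target is at least $1-5\varepsilon-2d^{-10}\ge1-6\varepsilon$. □

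### 4.4 Proof of the Lower Bound

The class consists of the leaves of a tree whose branchings are indexed by a code. The tree confines almost orthogonal families to one branching, where the usual trace bound on the rank limits their size.

*Proof of Theorem 2.* Let $b=\lfloor k/100\rfloor$ and $L=\lfloor\sqrt b\rfloor$. By Hoeffding's inequality, there is a code $\mathcal C\subseteq\{\pm1\}^b$ of size $e^{\Omega(b)}$ in which $\varrho(u,u')=u\cdot u'/b$ has absolute value at most $1/8$ for $u\ne u'$.

An instance consists of a bit, indices $j\le L$ and $i\le b$, and an assignment $\pi$ of signs to all words over $\mathcal C$ of length at most $L$. Let $D$ be uniform. For a word $x\in\mathcal C^L$, the concept $f_x$ equals $\pi(x)$ if the bit is 0, and $\pi(x_1\dots x_{j-1})\,x_j[i]$ otherwise. If distinct words $x,y$ have a longest common prefix of length $\lambda=\lambda(x,y)$, then

$$2L\,\langle f_x,f_y\rangle=\lambda+\varrho(x_{\lambda+1},y_{\lambda+1}).\tag{9}$$

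So all pairwise correlations are at most $1/2$, and $\log|\mathcal F|=\Omega(k^{3/2})$.

Suppose that, after a common shift, some $S\ge100b$ concepts have pairwise correlations below $1/(S-1)$ in absolute value. The shift cancels in differences, so any four of the corresponding words satisfy

$$2L\,|\langle f_x-f_y,f_{x'}-f_{y'}\rangle|\le\frac{8L}{S-1}\le\frac1{12\sqrt b}.\tag{10}$$

If $x,x'$ had a common prefix that neither $y$ nor $y'$ has, then

$$\lambda(x,x')>\max\{\lambda(x,y'),\lambda(x',y)\},\qquad\lambda(y,y')\ge\min\{\lambda(x,y'),\lambda(x',y)\}.$$

By (9), the left side of (10) would then be at least $1-4/8$, which is impossible. Hence every prefix belongs to at most one, or to at least $S-1$, of the words. A longest prefix of the second kind is continued by at least $S-1$ distinct letters.

Form $49b$ disjoint pairs $(u,u')$ of these letters. The vectors $(u-u')/\sqrt b\in\mathbb R^b$ have squared lengths in $[1,4]$. By (9) and (10), their pairwise dot products are at most $1/(12\sqrt b)$ in absolute value. Their Gram matrix $A$ has rank at most $b$, so

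$$(49b)^2\le(\operatorname{tr}A)^2\le b\,\|A\|_F^2\le16\cdot49\,b^2+(49b)^2/144,$$

which is false. Thus $\mathrm{SQDim}^*_{\mathcal F}(\alpha)<100b\le k$ for every $\alpha$.

Distinct concepts satisfy $\|f_x+f_y\|\le\sqrt3<1.8$, so a hypothesis has correlation at least $0.9$ with at most one of them. An oracle that rounds to multiples of $\tau$ has at most $5/\tau$ possible answers per query. A learner with $q$ queries therefore succeeds on a uniformly random target with probability at most $(5/\tau)^q/|\mathcal F|$. The bound on $q$ follows. □

At inverse polynomial tolerance, Theorems 1 and 2 place the optimal exponent of $\Delta$ in $[3/2,\,2-1/400]$ for randomized learning. For metric entropy and for separated classes, it lies in $[3/2,\,31/16]$. We have not optimized the upper exponents. It remains open whether $3/2$ is the truth, and whether subquadratically many queries suffice for general classes when the learner is deterministic or the tolerance is $\Omega(1/\Delta)$.
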